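# A Short Proof of a Corrected Truncated Gaussian Approximation of the Expected Information Gain

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Theorem 3 of Bisetti, Kim, Knio, Long and Tempone states that replacing the posterior by a Gaussian truncated to the support of the prior changes the expected information gain of $s$ measurements by $\mathcal O(1/s)$. We give a short, self-contained proof of this rate when the Gaussian is centered at the linearized estimate of the parameter. We assume Gaussian noise, an identifiable $C^2$ model with a full-rank Jacobian and bounds uniform in $s$, and a log-prior that is Lipschitz on a compact Lipschitz domain. Uniform priors on boxes are included. The choice of center corrects the published statement. If the Gaussian is centered at the true parameter or at the constrained posterior mode, the error is $\mathcal O(s^{-1/2})$, and a linear example attains this order. The published theorem is therefore false under either of those readings.

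KEY WORDS: Bayesian experimental design; Expected information gain; Truncated Gaussian approximation; Laplace method; Boundary layer

## 1. INTRODUCTION

The expected information gain of an experiment is a nested integral, and Gaussian approximations of the posterior make its inner part cheap [11]. For priors of compact support, Bisetti et al. [2] proposed to truncate the Gaussian. Their main result, Theorem 3, asserts an error of order $1/s$. Its proof is an outline that takes the remainder estimates from the appendix of [11].

That result cannot be proved as printed. The outline expands the maximum a posteriori (MAP) estimate as the true parameter plus a term linear in the noise, and then discards that term. Both steps fail within distance $s^{-1/2}$ of the boundary, a region whose prior probability is of order $s^{-1/2}$. We keep the linear term and prove the claimed rate, using only the two derivatives of the model assumed in [2]. We also make explicit the conditions on the noise, the prior and identifiability, which the printed statement leaves out.

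The proof interpolates between the truncated Gaussian and the posterior. Up to $\mathcal O(1/s)$, the error is a single covariance. The truncation can be removed from that covariance, and a reflection then cancels its leading part. The argument needs no expansion of the MAP estimate, no third derivatives and no boundary charts.

Section 2 contains the assumptions, the earlier work, and the theorems with their proofs. Section 3 gives the resulting change to the sampling algorithm. Section 4 shows that the published centering fails and that identifiability is needed. Section 5 concludes.

## 2. EXPECTED INFORMATION GAIN AND ITS APPROXIMATION

### 2.1. Model and assumptions

We fix the design $\xi$ and omit it from the notation. The data are
$$
y=g(\theta_0)+\epsilon\in\mathbb R^{sn},\qquad \theta_0\sim p,\qquad \epsilon\sim\mathcal N(0,\Sigma_e),
$$
with $\epsilon$ independent of $\theta_0\in\mathbb R^d$. The expected information gain is $I=\mathbb E\,D_{KL}(p(\cdot|y)\,\|\,p)$. Put
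$$
\sigma=s^{-1/2},\qquad f=\sigma\Sigma_e^{-1/2}g,\qquad J=\nabla f,\qquad M=J^\top J,
$$
$$
\Sigma(\theta)=\big(\nabla g^\top\Sigma_e^{-1}\nabla g\big)^{-1}=\sigma^2M(\theta)^{-1}.
$$
Throughout, $c$ and $C$ denote positive constants independent of $s$. We assume the following.

- **(A1)** The prior is supported on the closure $\Theta$ of a bounded Lipschitz domain, such as a box or a convex body, and $h=\log p$ is Lipschitz on $\Theta$.
- **(A2)** The map $f$ is $C^2$ on $\mathbb R^d$, and its first and second derivatives have norm at most $C$.
- **(A3)** $|f(\theta)-f(\theta')|\ge c|\theta-\theta'|$ for $\theta,\theta'\in\Theta$.

By (A2) and (A3), the eigenvalues of $M$ lie in $[c,C]$ on $\Theta$. We extend $h$ to a Lipschitz function on $\mathbb R^d$. The only properties of $\Theta$ that we use are
$$
\operatorname{vol}\{\theta'\in\Theta:|\theta'-\theta|\le t\}\ge ct^d\quad(\theta\in\Theta,\ t\le1),\qquad
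\operatorname{vol}\{\theta\in\Theta:\operatorname{dist}(\theta,\partial\Theta)\le t\}\le Ct. \tag{1}
$$

**Remark 1**

Consider $s$ independent repetitions of one experiment whose model is $C^2$ near $\Theta$. Then (A2) holds after multiplication by a cutoff. By compactness, (A3) says exactly that the model is injective on $\Theta$ and that the smallest singular value of its Jacobian is bounded away from zero there. The assumptions also allow distinct and correlated measurements.

Let $\phi_{m,S}$ be the density of $\mathcal N(m,S)$ conditioned on $\Theta$, and define
$$
\tilde D_{KL}(m,S)=\int_\Theta\log\frac{\phi_{m,S}(\theta)}{p(\theta)}\;\phi_{m,S}(\theta)\,d\theta .
$$
The logarithm is missing from the statement in [2], but appears in its equations (5) and (6) and in its Algorithm 1.

### 2.2. Earlier results

The leading asymptotics of $I$ for regular models are classical [5]. The Laplace formula with remainder $\mathcal O(1/s)$ is due to Long et al. [11], with variants in [1, 10]. These derivations expand the log-posterior at a stationary point and estimate the remainders in probability. Two related works treat boundaries. Bochkina and Green [3] study posteriors when the true parameter lies on the boundary. Brosse and Dalalyan [4] expand Gaussian-smoothed densities near faces and corners.

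Our tools are standard. The interpolation is that of thermodynamic integration [7], and the cancellation of odd terms is the usual source of second-order accuracy in Laplace's method [8, 12]. Here the reflection moves the true parameter as well, which is why two derivatives suffice.

### 2.3. Truncated Gaussian approximation

The center we use is the linearized estimate
$$
\theta_{\rm lin}=\theta_0+\Sigma(\theta_0)\nabla g(\theta_0)^\top\Sigma_e^{-1}\big(y-g(\theta_0)\big).
$$
This is the first-order expansion of the estimator that appears in the proof in [2]. Given $\theta_0$, it has law $\mathcal N(\theta_0,\Sigma(\theta_0))$, and it may lie outside $\Theta$.

**Theorem 1**

*Under (A1)–(A3),*
$$
I=\mathbb E\,\tilde D_{KL}\big(\theta_{\rm lin},\Sigma(\theta_0)\big)+\mathcal O(1/s).
$$
*The implied constant depends only on $d$, $\Theta$, $p$ and the constants in (A2) and (A3).*

*Proof*

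Write $\theta=\theta_0+\sigma u$, so that $u$ ranges over $K=(\Theta-\theta_0)/\sigma$. Let $z=\Sigma_e^{-1/2}\epsilon$. When $J$ and $M$ have no argument, they are evaluated at $\theta_0$. Set $b=M^{-1}J^\top z$, so that $\theta_{\rm lin}=\theta_0+\sigma b$, and put
$$
R(u)=\int_0^1\big[J(\theta_0+t\sigma u)-J\big]u\,dt,\qquad \lambda(u)=h(\theta_0+\sigma u)-h(\theta_0).
$$
Then $f(\theta)-f(\theta_0)=\sigma(Ju+R)$, and the posterior on $K$ is proportional to $\exp(-\frac12|z-Ju-R|^2+\lambda)$. Define
$$
V=\tfrac12|J(u-b)|^2,\qquad r=(Ju-z)\cdot R+\tfrac12|R|^2-\lambda .
$$
For $0\le t\le1$, let $\langle\cdot\rangle_t$ be the average under the probability density $Z_t^{-1}e^{-V-tr}$ on $K$. This density is the truncated Gaussian at $t=0$ and the posterior at $t=1$.

*Step 1: size of the terms.* Let
$$
B(u)=\sigma^{-1}\big[J(\theta_0+\sigma u)-J\big]^\top z,\qquad A=1+|b|+\sup_u\frac{|B(u)|}{(1+|u|)^{3/2}} .
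$$
Given $\theta_0$, the entries of $b$, $\nabla B(u)$ and $B(u)/(1+|u|)$ are centered Gaussians of variance at most $C$. Morrey's inequality [6, §5.6.2] states that $\sup|F|^j\le C_j\int_{\mathbb R^d}(|F|^j+|\nabla F|^j)$ for locally Lipschitz $F$ and $j>d$. Applied to $F=B/(1+|u|)^{3/2}$, it gives
$$
\mathbb E[A^j\,|\,\theta_0]\le C_j+C_j\int_{\mathbb R^d}(1+|u|)^{-j/2}du\le C_j'\qquad(j>2d).
$$

Write $X\prec\eta$ if $|X|\le C\eta(A+|u|)^C$ for all $u\in\mathbb R^d$. If $X$ does not involve $u$, this implies $\mathbb E[\,|X|\mid\theta_0]\le C\eta$. We have
$$
|R|\le C\sigma|u|^2,\qquad |\lambda|\le C\sigma|u|,\qquad |z\cdot R|=\sigma\Big|\int_0^1B(tu)\cdot u\,dt\Big|\le\sigma A(1+|u|)^{5/2}.
$$
Hence $V\prec1$ and $r,\lambda\prec\sigma$.

On $K$ we have $\sigma|u|\le C$, and $|Ju+R|\ge c|u|$ by (A3). Therefore
$$
V+r=\tfrac12|Ju+R|^2+\tfrac12|Jb|^2-Mb\cdot u-z\cdot R-\lambda\ \ge\ c|u|^2-CA(1+|u|)^{3/2}.
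$$
The same lower bound holds for $V$. By Young's inequality,
$$
V+tr\ge c|u|^2-CA^4\qquad(u\in K,\ 0\le t\le1). \tag{2}
$$
Also $V+tr\le CA^2$ for $|u|\le1$, so $Z_t\ge ce^{-CA^2}$ by (1). The interpolating densities are thus at most $\exp(CA^4-c|u|^2)$. Splitting the integral at $|u|^2=2CA^4/c$ gives $\langle|u|^j\rangle_t\le C_jA^{2j}$. Consequently,
$$
X\prec\eta\quad\Longrightarrow\quad\langle X\rangle_t\prec\eta\quad\text{uniformly in }t. \tag{3}
$$

*Step 2: interpolation.* The divergence of the $t$-th law of $\theta$ from the prior is
$$
D(t)=-\log Z_t-\langle V+tr+\lambda\rangle_t-d\log\sigma-h(\theta_0).
$$
Since $K$ is bounded, we may differentiate under the integral, and $\frac d{dt}\langle X\rangle_t=-\operatorname{Cov}_t(X,r)$ for $X$ independent of $t$. This gives
$$
D'(t)=\operatorname{Cov}_t(V+tr+\lambda,\,r),\qquad
D''(t)=\operatorname{Var}_t r-\operatorname{Cov}_t\big(V+tr+\lambda,\,(r-\langle r\rangle_t)^2\big). \tag{4}
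$$
By (3), both $D''(t)$ and $\operatorname{Cov}_0(\lambda,r)$ are $\prec\sigma^2$. Taylor's formula yields
$$
I-\mathbb E\,\tilde D_{KL}\big(\theta_{\rm lin},\Sigma(\theta_0)\big)=\mathbb E[D(1)-D(0)]=\mathbb E\operatorname{Cov}_0(V,r)+\mathcal O(\sigma^2). \tag{5}
$$

*Step 3: removing the truncation.* Let $\gamma=\mathcal N(b,M^{-1})$, which also satisfies (3). Put
$$
\rho=\operatorname{dist}(\theta_0,\partial\Theta)/\sigma,\qquad\delta=(1+\rho)^{-2}.
$$
By (1), $\mathbb E\delta=\int_0^\infty2(1+t)^{-3}\,\mathbb P(\rho\le t)\,dt\le C\sigma$. Outside $K$ we have $|u|\ge\rho$, so $\mathbf 1_{K^c}\prec\delta$. For $X\prec\eta$ it follows that
$$
\langle X\rangle_\gamma-\langle X\rangle_0=\big\langle(X-\langle X\rangle_0)\mathbf 1_{K^c}\big\rangle_\gamma\prec\eta\delta . \tag{6}
$$
Taking $X=V$, $r$ and $Vr$ gives $\operatorname{Cov}_0(V,r)-\operatorname{Cov}_\gamma(V,r)\prec\sigma\delta$. We may therefore replace $\operatorname{Cov}_0$ by $\operatorname{Cov}_\gamma$ in (5).

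*Step 4: reflection.* Given $(\theta_0,z)$, draw $u$ from $\gamma$ and put $w=J(u-b)$. Given $\theta_0$, the vectors $w$ and $Jb$ are independent standard Gaussians in the range of $J$. The residual $z-Jb$ is centered and independent of both, and $Ju-z=w-(z-Jb)$. Hence
$$
\mathbb E\operatorname{Cov}_\gamma(V,r)=\tfrac12\,\mathbb E\big[(|w|^2-d)(w\cdot R-\lambda)\big]+\mathcal O(\sigma^2).
$$
Given $\theta_0$, we have $u\sim\mathcal N(0,2M^{-1})$. Given also $u$, the vector $w$ is Gaussian in the range of $J$, with mean $Ju/2$ and variance $1/2$ in each direction. With $q=|Ju|^2$, averaging over $w$ gives
$$
\mathbb E\operatorname{Cov}_\gamma(V,r)=\tfrac1{16}\,\mathbb E\big[(q-2d+4)\,Ju\cdot R-2(q-2d)\lambda\big]+\mathcal O(\sigma^2).
$$
Both terms on the right are constant multiples of integrals, or averages over $t\in[0,1]$ of integrals, of the form
$$
T=\iint k(\theta,u)\cdot\big[F(\theta+t\sigma u)-F(\theta)\big]\,d\theta\,du .
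$$
To see this, let $\nu(\theta,u)$ be the joint density of $(\theta_0,u)$. For the first term take $F=J$ and $k=\nu\,(q-2d+4)\,Juu^\top$, with the Frobenius product. For the second take $F=h$, $k=\nu\,(q-2d)$ and $t=1$.

In both cases $F$ is Lipschitz, and $k$ is even in $u$ and vanishes for $\theta\notin\Theta$. On $\Theta$, the size of $k(\cdot,u)$ and its Lipschitz constant are at most $Ce^{-c|u|^2}$. By (1), the set where exactly one of $\theta$ and $\theta+x$ lies in $\Theta$ has volume at most $C|x|$. Thus
$$
\int|k(\theta+x,u)-k(\theta,u)|\,d\theta\le C|x|\,e^{-c|u|^2}.
$$
The substitution $(\theta,u)\mapsto(\theta+t\sigma u,-u)$ preserves volume and reverses the sign of the increment of $F$. Averaging the two expressions for $T$, we obtain
$$
T=\tfrac12\iint\big[k(\theta,u)-k(\theta+t\sigma u,u)\big]\cdot\big[F(\theta+t\sigma u)-F(\theta)\big]\,d\theta\,du=\mathcal O(\sigma^2). \tag{7}
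$$
The right side of (5) is therefore $\mathcal O(\sigma^2)=\mathcal O(1/s)$. $\square$

### 2.4. Other centers

The same estimates cover the approximation built from the data alone. Let $\hat\theta$ be a measurable choice of MAP estimate in $\Theta$, and set
$$
\theta^+=\begin{cases}\hat\theta,&\hat\theta\notin\partial\Theta,\\[2pt]
\hat\theta+\Sigma(\hat\theta)\nabla g(\hat\theta)^\top\Sigma_e^{-1}\big(y-g(\hat\theta)\big),&\hat\theta\in\partial\Theta.\end{cases}
$$
This changes the MAP-centered density of [2] only when the mode lies on the boundary, where the linear term of the log-likelihood need not be small.

**Theorem 2**

*Under (A1)–(A3):*

*(a) $I=\mathbb E\,\tilde D_{KL}(\theta^+,\Sigma(\hat\theta))+\mathcal O(1/s)$.*

*(b) Both $\mathbb E\,\tilde D_{KL}(\theta_0,\Sigma(\theta_0))$ and $\mathbb E\,\tilde D_{KL}(\hat\theta,\Sigma(\hat\theta))$ equal $I+\mathcal O(s^{-1/2})$.*

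*Proof*

We first compare two truncated Gaussians. Let $\eta\in\{\sigma,1\}$, and suppose that $b'-b\prec\eta$ and $M'-M\prec\eta$, where $M'$ is symmetric with eigenvalues in $[c,C]$. Repeat the interpolation with $r$ replaced by
$$
r'=\tfrac12(u-b')^\top M'(u-b')-V\prec\eta .
$$
The bound (2) holds with some power of $A$ in place of $A^4$, so (3) remains valid, and (6) applies at every $t$. By (4), $D'(t)$ differs from the untruncated covariance of $V+tr'$ and $r'$ by a term $\prec\eta(\sigma+\delta)$. That covariance is the derivative of the negative entropy of the untruncated Gaussian, so it equals $\frac12\frac d{dt}\log\det((1-t)M+tM')$. Integrating in $t$,
$$
\tilde D_{KL}\big(\theta_0+\sigma b',\sigma^2M'^{-1}\big)-\tilde D_{KL}\big(\theta_{\rm lin},\Sigma(\theta_0)\big)-\tfrac12\log\frac{\det M'}{\det M}\prec\eta(\sigma+\delta). \tag{8}
$$

Write $\hat\theta=\theta_0+\sigma v$, $\hat J=J(\hat\theta)$ and $\hat M=M(\hat\theta)$. Since $v$ minimizes $V+r$ on $K$ and $0\in K$, (2) gives $v\prec1$. Hence $\hat J-J\prec\sigma$ and $\hat M-M\prec\sigma$. Part (b) follows from Theorem 1 and (8), with $\eta=1$ and $(b',M')=(0,M)$ or $(v,\hat M)$.

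For (a), let $e=\hat M^{-1}\hat J^\top(z-Jv-R(v))$, so that $\theta^+=\hat\theta+\sigma e$ in the boundary case. Since $\hat J^\top z=Mb+\sigma B(v)$, we have $v+e-b\prec\sigma$. There are two cases.

- If $\hat\theta$ is interior, the gradient $\hat Me$ of the log-likelihood in $u$ is bounded by the Lipschitz constant $C\sigma$ of $\lambda$. Hence $v-b\prec\sigma$.
- If $\hat\theta\in\partial\Theta$, then $|v|\ge\rho$, so $1\le\delta(1+|v|)^2$. Hence $v-b\prec\delta$.

In both cases $b'=(\theta^+-\theta_0)/\sigma$ satisfies $b'-b\prec\sigma$, and (8) applies with $\eta=\sigma$ and $M'=\hat M$.

It remains to show that $\mathbb E[F(\hat\theta)-F(\theta_0)]=\mathcal O(\sigma^2)$, where $F$ is a Lipschitz extension of $\log\det M$ from $\Theta$ to $\mathbb R^d$. Replacing $\hat\theta$ by $\theta_0+\sigma b$ costs at most $C\sigma\,\mathbb E|v-b|=\mathcal O(\sigma^2)$. The remaining expectation is $\mathcal O(\sigma^2)$ by (7), with $k$ the joint density of $(\theta_0,b)$. $\square$

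## 3. NUMERICAL METHOD

Theorem 1 adds one Gaussian draw to Algorithm 1 of [2]. For each outer sample, the steps are:

1. Draw $\theta_0\sim p$ and compute $\Sigma=\Sigma(\theta_0)$.
2. Draw $m\sim\mathcal N(\theta_0,\Sigma)$, and keep it even if $m\notin\Theta$.
3. Estimate $\tilde D_{KL}(m,\Sigma)$ by rejection sampling from $\mathcal N(m,\Sigma)$.

No further model evaluation or optimization is needed. Our theorems bound the approximation error only, and not the sampling error.

## 4. TWO EXAMPLES

### 4.1. Failure of the published centering

**Proposition 1**

*Let $p$ be uniform on $[0,1]$, and let $y_i=\theta_0+\epsilon_i$ for $1\le i\le s$, with independent standard Gaussian errors. Then (A1)–(A3) hold, $\Sigma=1/s$, and for all large $s$*
$$
\mathbb E\,\tilde D_{KL}(\theta_0,1/s)\ \le\ \mathbb E\,\tilde D_{KL}(\hat\theta,1/s)\ \le\ I-c\,s^{-1/2}.
$$

*Proof*

The assumptions hold by Remark 1. Put $\Psi(m)=\tilde D_{KL}(m,\sigma^2)$, and let $\bar y$ be the sample mean. The posterior is exactly $\phi_{\bar y,\sigma^2}$, so $I=\mathbb E\Psi(\bar y)$. The estimate $\hat\theta$ is the point of $[0,1]$ nearest to $\bar y$.

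We claim that $\Psi$ is an increasing function of $|m-\frac12|$. It is symmetric about $\frac12$. With $w=\theta-m$ and $\theta\sim\phi_{m,\sigma^2}$, differentiation gives
$$
\Psi'(m)=-\operatorname{Cov}(w^2,w)/(2\sigma^4). \tag{9}
$$
For $m<\frac12$, the event $S=\{w>|m|\}$ has positive probability, and the law of $w$ is symmetric off $S$. Hence
$$
\operatorname{Cov}(w^2,w)=\mathbb P(S)\Big[\operatorname{Cov}(w^2,w\,|\,S)+\mathbb E(w|S)\big(\mathbb E(w^2|S)-\mathbb Ew^2\big)\Big]>0,
$$
which proves the claim.

Let $U=\operatorname{dist}(\bar y,2\mathbb Z)$. Multiplied by an independent random sign, $\bar y$ is uniform modulo $2$, so $U$ is uniform on $[0,1]$. Also $|U-\frac12|\le|\hat\theta-\frac12|$. Therefore $\mathbb E\Psi(\theta_0)=\mathbb E\Psi(U)\le\mathbb E\Psi(\hat\theta)$, which is the first inequality.

For the second, $\Psi(\bar y)\ge\Psi(\hat\theta)$ always holds, so
$$
I-\mathbb E\Psi(\hat\theta)\ge\mathbb P(\bar y\le-\sigma)\,\big[\Psi(-\sigma)-\Psi(0)\big].
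$$
The probability is at least $\mathbb P(\theta_0\le\sigma)\,\mathbb P(\bar y-\theta_0\le-2\sigma)=c\sigma$. By (9), the bracket equals $\frac12\int_0^1\operatorname{Cov}(W_a^2,W_a)\,da$, where $W_a$ is a standard Gaussian conditioned on $[a,a+1/\sigma]$. As $\sigma\to0$, this converges to the corresponding integral for the half-lines $[a,\infty)$, which is positive. $\square$

The leftmost quantity in Proposition 1 is the approximation in equation (7) and Algorithm 1 of [2]. The middle one uses the MAP estimate, as in the definition of the Gaussian there. Both have error of exact order $s^{-1/2}$, so Theorem 2(b) is sharp.

### 4.2. The need for identifiability

A full-rank Jacobian cannot replace (A3), because several posterior modes produce a bias that does not vanish [9]. Repeat the model $(\cos\theta,\sin\theta)$ with standard Gaussian noise, and let $I_L$ be the gain for the uniform prior on $[0,L]$. Here $\Sigma=1/s$, and the approximation in Theorem 1 equals $\log L+\frac12\log\frac{s}{2\pi e}+o(1)$.

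Theorem 1 applies for $L=\pi$. Periodicity gives $I_{4\pi}=I_{2\pi}$, and conditioning on the half-circle gives $I_{2\pi}\le I_\pi+\log2$. For $L=4\pi$, the approximation therefore exceeds the true gain by at least $\log2-o(1)$.

## 5. CONCLUSION

Under Gaussian noise and (A1)–(A3), the truncated Gaussian approximation has error $\mathcal O(1/s)$ when it is centered at the linearized estimate. The same rate holds for the MAP estimate with one Gauss–Newton correction at the boundary. For the centers used in [2], the sharp general rate is $s^{-1/2}$. We have not treated priors that vanish at the boundary of their support, or the under-determined extension in Theorem 4 of [2].

## REFERENCES

1. J. Beck, B. M. Dia, L. F. R. Espath, Q. Long, and R. Tempone. Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain. arXiv:1710.03500, 2017.
2. F. Bisetti, D. Kim, O. Knio, Q. Long, and R. Tempone. Optimal Bayesian experimental design for priors of compact support with application to shock-tube experiments for combustion kinetics. *International Journal for Numerical Methods in Engineering*, 2016. doi:10.1002/nme.5211.
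3. N. A. Bochkina and P. J. Green. The Bernstein–von Mises theorem and nonregular models. *The Annals of Statistics*, 42(5):1850–1878, 2014.
4. N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
5. B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference*, 41(1):37–60, 1994.
6. L. C. Evans. *Partial Differential Equations*, second edition. American Mathematical Society, 2010.
7. A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 13(2):163–185, 1998.
8. A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262, 2023.
9. Q. Long. Multimodal information gain in Bayesian design of experiments. arXiv:2108.07224, 2021.
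10. Q. Long, M. Motamed, and R. Tempone. Fast Bayesian optimal experimental design for seismic source inversion. *Computer Methods in Applied Mechanics and Engineering*, 291:123–145, 2015.
11. Q. Long, M. Scavino, R. Tempone, and S. Wang. Fast estimation of expected information gains for Bayesian experimental designs based on Laplace approximations. *Computer Methods in Applied Mechanics and Engineering*, 259:24–39, 2013.
12. L. Tierney and J. B. Kadane. Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association*, 81(393):82–86, 1986.
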